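# Unending Sequential Auctions: An Exact Equilibrium with Announced Prices, and Who Gains from Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Ban's unending sequential auction, one item is sold per round by first-price auction, unit-demand bidders arrive at Poisson rate $\lambda$, and each loser is removed with probability $\delta$. We solve the case, left open by Ban, in which past prices are public. For every $\delta\in(0,1]$ we give a perfect Bayesian equilibrium in closed form. It is unique among equilibria in which, given the price history, all bidders use the same strictly increasing function of value. We also solve the steady state without announcements when bids cannot be revised. If they can be revised and $\delta<1$, no unvarying, strictly increasing bidding function is a steady-state equilibrium.

For $\lambda>1$ we compare our two equilibria with the posted price $X_\lambda$ that emerges at $\delta=0$. Suppose the value density $f$ is positive and smooth near $X_\lambda$. If $f'(X_\lambda)>0$, a bidder of any fixed positive value gains from small uncertainty. If $f'(X_\lambda)<0$, the gains stop at a distance of order $1/\log(1/\delta)$ above $X_\lambda$, and we find the constant. Finally, if values are also bounded, every Nash equilibrium with revisable bids, with or without announcements, is close to the posted price. Its long-run welfare loss and mean squared price deviation are $O(\delta^{2/3})$.

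## 1 Introduction

The classical theory of sequential auctions (Milgrom and Weber 2000) concerns a fixed group of buyers and a finite stock of items. Markets for computing capacity or blockchain space have neither. They run indefinitely, and their buyers come and go.

Ban (2025) proposed a model of such markets. One item is sold each round by first-price auction, new bidders arrive at Poisson rate $\lambda>1$, and each loser is removed with probability $\delta$, called the *uncertainty*. At $\delta=0$ the auction emulates a posted price $X_\lambda$, the value exceeded by one arrival per round on average. For $\delta>0$, Ban proposes a bidding function that each bidder repeats while she stays. His main conclusion for this case is that small uncertainty benefits all bidders up to some value $X^*\ge X_\lambda$.

Several questions remain. The cutoff $X^*$ is not located, and the effect on the auctioneer is only conjectured. The auction with announced prices is left open as possibly intractable. There is also a difficulty with the proposed bidding function. Its derivation treats the strongest rival as an independent draw in every round. But rivals stay in the pool, so a loss today makes a loss tomorrow more likely.

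We account for this dependence exactly, and obtain the following results.

- **Announced prices.** When all bidders, including newcomers, see past prices, there is an explicit perfect Bayesian equilibrium for every $\lambda>0$ and $\delta\in(0,1]$. It is the only one in which bids are a common strictly increasing function of value given the price history (Theorem 1). Its steady state is unique, with winner distribution and utilities given by a single power series (Theorem 2).
- **No announcements.** If bids cannot be revised, there is a steady-state equilibrium with the same utilities (Proposition 1). If they can be revised and $0<\delta<1$, no unvarying, strictly increasing bidding function is a steady-state equilibrium (Proposition 2). This includes the function in Ban's Theorem 3.
- **Who gains.** In our two equilibria, for every $\delta\in(0,1]$, the values that gain form an interval extending strictly past $X_\lambda$. For a density that is positive and smooth near $X_\lambda$, with nonzero slope there, we locate its endpoint as $\delta\to0$ (Theorem 3). If values also have finite mean, the auctioneer loses from small uncertainty when the virtual value has positive slope at $X_\lambda$, and gains when the slope is negative (Theorem 4).
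- **All equilibria.** Suppose values are bounded, with a continuous positive density near $X_\lambda$, and bids can be revised. Then the posted price emerges in the long-run averages of every Nash equilibrium as $\delta\to0$, at an explicit rate (Theorem 5). Monotonicity and stationarity are not assumed, and the auctioneer may disclose any information about past prices.

## 2 Literature Review

The model and the posted-price benchmark are due to Ban (2025). The use of an announced price to infer the winner's value goes back to Milgrom and Weber (2000).

Said (2012) studies randomly arriving buyers with persistent values. He shows that sequential ascending auctions are efficient, while sequential second-price auctions reveal too little to put different cohorts on an equal footing. We find that, with unobserved Poisson arrivals, the winning bids of first-price auctions reveal enough. Our argument uses the environmental equivalence of Poisson games (Myerson 1998) and the envelope argument of Myerson (1981).

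Che and Choi (2025) design the optimal steady-state mechanism for buyers with waiting costs. Huberman, Leshno and Moallemi (2021) and Seo and Kim (2026) derive one-time bids for priority in blockchain queues. Our Proposition 1 is a result of the same type.

The expected number of bidders above a given value, conditional on past prices, turns out to be a reflected autoregressive process. Boxma, Mandjes and Reed (2016) obtained stationary transforms and heavy-traffic limits for such processes. Our formula for the winner distribution concerns a special case of theirs, which we derive directly. The scale $\sqrt\delta$ is familiar from queues with reneging (Ward and Glynn 2003).

Satterthwaite and Shneyerov (2008) prove that steady-state equilibria of a large decentralized market with first-price auctions become competitive as frictions vanish. Lauermann, Merzyn and Virág (2018) study a search market in which bidders learn from losing. Theorem 5 concerns a single auction with a finite, fluctuating pool, and covers non-stationary equilibria. Its proof sums the payoffs of deviations, as in the smoothness method (Syrgkanis and Tardos 2013).

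Section 3 gives the model. Sections 4 and 5 treat the auction with and without price announcements. Section 6 determines who gains from uncertainty, Section 7 treats arbitrary equilibria, and Section 8 concludes. All proofs are in the Appendix.

## 3 Model

Rounds are numbered $t=1,2,\ldots$, and the pool of bidders is initially empty. Each round has three steps.

1. A Poisson number of bidders, with mean $\lambda>0$, join the pool. Their private values are independent draws from a c.d.f. $F$.
2. Every bidder in the pool submits a nonnegative bid. The highest bidder wins an item, pays her bid and leaves. Ties are broken by value. If the pool is empty, the price is recorded as $0$.
3. Each remaining bidder is removed independently with probability $\delta\in(0,1]$. We write $q=1-\delta$.

A bidder *succeeds* if she wins before being removed. Her utility is then her value minus her payment, and otherwise it is zero. Bidders do not observe the pool. As usual with Poisson populations, an entrant regards herself as one bidder added to the Poisson arrivals of her round.

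The support of $F$ is a closed interval $I$ with endpoints $0\le\underline x<\bar x\le\infty$. We assume that $F$ is continuous, and strictly increasing on $I$. We also write $F$ for the corresponding measure. The arrival rate of values above $u\ge0$ is
$$\rho(u)=\lambda[1-F(u)].$$

For $\lambda>1$, define $X_\lambda$ by $\rho(X_\lambda)=1$. The benchmark is Ban's outcome at $\delta=0$, in which exactly the bidders above $X_\lambda$ succeed and each pays $X_\lambda$. A bidder's utility is then $(x-X_\lambda)_+$. Per round, revenue is $X_\lambda$ and welfare is
$$\mathrm{Wel}_0=\lambda\int_{x>X_\lambda}x\,dF(x).$$

## 4 The Unending Auction with Price Announcements

In this section every bidder sees all past prices, including those from before her arrival, as on a public ledger. She may change her bid in every round.

Call a strategy profile *monotone* if, in each round, all bidders bid the same strictly increasing function of their values, and this function depends only on past prices. Deviations are unrestricted.

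### 4.1 What Bidders Believe

Bidders of different ages have had different experiences, so one might expect them to hold different beliefs. They do not.

A *state* is a measure $m$ on $I$ with $\lambda F\le m\le\lambda F/\delta$. Write $M(u)=m((u,\infty))$. For $y\in[\underline x,\bar x]$ define the state
$$m^y=\lambda F+q\,m|_{[\underline x,y)}.$$

Under a monotone profile, the price in round $t$ reveals the winner's value $y_t$. Put $y_t=\underline x$ if there is no sale. Define
$$m_1=\lambda F,\qquad m_{t+1}=m_t^{\,y_t}.$$

**Lemma 1 (Common Beliefs).** *Under a monotone profile, conditional on past prices, the values in the pool in round $t$ form a Poisson process with intensity $m_t$. For any bidder in the pool, the values of her rivals have this same conditional law, whatever her value, age and past bids.*

Throughout, equilibria in monotone profiles carry these beliefs at every price history that the profile can generate.

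### 4.2 The Equilibrium Bid

Define
$$S(r)=\sum_{n=0}^\infty c_nr^n,\qquad c_n=\prod_{j=1}^n\frac{1+q+\cdots+q^{j-1}}{j}. \tag{1}$$
Since $c_n\le\delta^{-n}/n!$, the series converges everywhere. Comparing coefficients gives
$$S(r)-\delta S'(r)=q\,S(qr). \tag{2}$$
The function $S$ depends only on $\delta$. It equals $e^r$ at $\delta=1$, and tends to $1/(1-r)$ on $[0,1)$ as $\delta\to0$.

**Theorem 1 (Bidding with Announced Prices).** *Let $\lambda>0$ and $\delta\in(0,1]$. There is a monotone perfect Bayesian equilibrium in which a bidder with value $x$ bids, in state $m$,*
$$b(x,m)=x-\int_0^x\frac{S\big(\rho(u)-\delta\,m((u,x])\big)}{S(\rho(u))}\,du. \tag{3}$$
*Her probability of success and her expected utility are*
$$h(x,m)=\frac{S\big(\rho(x)-\delta M(x)\big)}{S(\rho(x))},\qquad V(x,m)=\int_0^xh(u,m)\,du. \tag{4}$$
*Every monotone perfect Bayesian equilibrium prescribes the bids (3) at every price history that it can generate.*

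At $\delta=1$, formula (3) is the usual bid in a single first-price auction with a Poisson number of rivals. For $\delta<1$, a higher winning value leads to a larger state, and so to weakly higher bids in the next round.

### 4.3 The Steady State

**Theorem 2 (Steady State).** *The Markov chain $(m_t)$ has a unique stationary distribution, and converges to it in total variation from every state. Define*
$$W(r)=\frac1{S(r)},\qquad H(r)=-W'(r)=\frac{S'(r)}{S(r)^2}.$$
*The function $H$ is positive and strictly decreasing on $[0,\infty)$, with $H(0)=1$. In the steady state of the equilibrium of Theorem 1:*

1. *The pool contains no value above $x$ with probability $W(\rho(x))$.*
2. *An entrant with value $x$ succeeds with probability $H(\rho(x))$.*
3. *Her expected utility, and her expected payment conditional on success, are*
$$Z(x)=\int_0^xH(\rho(u))\,du,\qquad b^*(x)=x-\frac{Z(x)}{H(\rho(x))}. \tag{5}$$

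Treating rounds as independent, as Ban does, gives the success probability $W/(\delta+qW)$ in place of $H$. The difference persists for small $\delta$. For a bidder with value $X_\lambda$, that expression tends to $1$ as $\delta\to0$, while her true success probability $H(1)$ tends to $2/\pi$. Both limits follow from Lemma 2(c) in the Appendix.

## 5 The Unending Auction without Price Announcements

Now suppose that a loser learns only that she lost. We look for a *steady-state equilibrium* in an unvarying, strictly increasing bidding function. This is a function that is optimal for an entrant when all others use it and the pool has its stationary law. Under such a function the highest value always wins, so the pool evolves as in Section 4.

**Proposition 1 (Standing Bids).** *Suppose each bidder submits one bid on arrival and cannot revise it. Then $b^*$ is a steady-state equilibrium, and it is the only strictly increasing one.*

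**Proposition 2 (No Unvarying Equilibrium with Revisable Bids).** *Let $0<\delta<1$, and suppose bids can be revised. Then no strictly increasing function of value alone is a steady-state equilibrium.*

The only candidate is $b^*$, and a bidder with a high enough value gains by opening slightly below it. If the lower bid costs her the round, then nobody above her was present, and she is well placed to win later.

## 6 Who Gains from Uncertainty?

Let $\lambda>1$. The equilibria of Theorem 1 and Proposition 1 have the same steady-state utilities, revenue and welfare, and this section applies to both. The asymptotic statements use the following local assumption.

> **(A)** In a neighborhood of $X_\lambda$, $F$ has a positive, twice continuously differentiable density $f$.

Limits are taken as $\delta\to0$, with $F$ and $\lambda$ fixed.

### 6.1 The Bidders

A bidder's gain over the benchmark is $\Delta_\delta(x)=Z(x)-(x-X_\lambda)_+$. Define the cutoff
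$$x^*_\delta=\sup\{x\in I:\Delta_\delta(x)>0\}.$$

**Theorem 3 (The Gainers' Cutoff).**

1. *For every $\delta\in(0,1]$, $\Delta_\delta$ is strictly increasing below $X_\lambda$ and strictly decreasing above it on $I$, and $x^*_\delta>X_\lambda$. Bidders with $0<x<x^*_\delta$ strictly gain and have $b^*(x)<\min(x,X_\lambda)$. Bidders with $x>x^*_\delta$ strictly lose.*
2. *Under (A), the largest gain satisfies*
$$\Delta_\delta(X_\lambda)\sim\frac{\sqrt{\delta/\pi}}{\lambda f(X_\lambda)},$$
*and for every fixed $x\in I$ above $X_\lambda$,*
$$\Delta_\delta(x)=\frac{f'(X_\lambda)}{4\lambda^2f(X_\lambda)^3}\,\delta\log\frac1\delta+O(\delta).$$
3. *Under (A), if $f'(X_\lambda)<0$, then*
$$x^*_\delta-X_\lambda\sim\frac{2f(X_\lambda)}{|f'(X_\lambda)|\,\log(1/\delta)}.$$
*If $f'(X_\lambda)>0$, then $x^*_\delta\to\bar x$. If in addition $\bar x<\infty$, then for all small $\delta$ every bidder with positive value gains.*

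To leading order, all fixed high values gain or lose the same amount, and the slope of the density at one point decides which.

For exponential and Pareto values the slope is negative. Every fixed high-value bidder then loses once $\delta$ is small enough. For these distributions, no cutoff $X^*>X_\lambda$ is valid for all small $\delta$.

### 6.2 The Auctioneer

Let $\mathrm{Wel}_\delta$ and $\mathrm{Rev}_\delta$ be the steady-state welfare and revenue per round. Let $\psi(x)=x-[1-F(x)]/f(x)$ be the virtual value.

**Theorem 4 (Welfare and Revenue).** *Suppose $F$ has finite mean. Then $\mathrm{Wel}_\delta$ is strictly decreasing on $(0,1]$. Under (A),*
$$\mathrm{Wel}_\delta=\mathrm{Wel}_0-\frac{\delta\log(1/\delta)}{4\lambda f(X_\lambda)}+O(\delta),$$
$$\mathrm{Rev}_\delta=X_\lambda-\psi'(X_\lambda)\,\frac{\delta\log(1/\delta)}{4\lambda f(X_\lambda)}+O(\delta).$$

Ban expected uncertainty to hurt the auctioneer. For small $\delta$ this is true when $\psi'(X_\lambda)>0$ and false when $\psi'(X_\lambda)<0$. When $0<\psi'(X_\lambda)<1$, both the auctioneer and the bidders as a group lose.

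## 7 The Posted Price in Every Equilibrium

By Proposition 2, an analysis of revisable bids without announcements must go beyond unvarying, strictly increasing functions. The highest value may then fail to win. We show that the posted price survives.

In this section bids can be revised, and after each round the auctioneer may publish any function of the prices so far, or nothing. The bidders who arrive in a given round form a *cohort* and use a common strategy. It may be mixed and may depend on everything the bidder has observed. Different cohorts may use different strategies. In a *Nash equilibrium*, each cohort's strategy maximizes the expected utility of an entrant in that cohort.

Let $P_t$ be the price in round $t$. Let $H_T(x)$ be the success probability of an entrant with value $x$, averaged over cohorts $1,\ldots,T$.

**Theorem 5 (Posted Price in Every Equilibrium).** *Let $\lambda>1$ and $\bar x<\infty$, and let $F$ have a continuous positive density near $X_\lambda$. Let the admissible bids be all nonnegative reals, or the nonnegative multiples of a tick of size at most $\delta^{2/3}$. There is a constant $C$, depending only on $F$ and $\lambda$, with the following property. For every $\delta\in(0,1]$ and every Nash equilibrium, each of the quantities*
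$$\frac1T\sum_{t=1}^T\mathbb E(P_t-X_\lambda)^2,$$
$$\mathrm{Wel}_0-\lambda\int xH_T(x)\,dF(x),$$
$$\lambda\int|x-X_\lambda|\,\big|H_T(x)-\mathbf 1\{x>X_\lambda\}\big|\,dF(x)$$
*has limit superior at most $C\delta^{2/3}$ as $T\to\infty$.*

The three quantities measure price dispersion, welfare loss and misallocation. The idea is that a bidder who raises her bid along a fixed ladder does almost as well as a price taker, however prices are correlated over time. The ladder is fine near $X_\lambda$ and coarse away from it.

With public prices and real bids, Theorem 1 supplies an equilibrium. Without announcements we have the following.

**Proposition 3 (Existence with a Tick).** *Suppose $\bar x<\infty$, nothing is announced, and bids are multiples of a positive tick. Then a Nash equilibrium exists.*

## 8 Discussion

### 8.1 The Role of Announcements

Announcements make the auction easier to solve. A public price record contains everything that a bidder could learn by losing, so it removes the asymmetry between old and new bidders. This requires newcomers to see the record. If bidders see only the prices of their own rounds, Theorem 1 does not apply.

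### 8.2 What Remains Open

For revisable bids without announcements we have no explicit equilibrium, and we prove existence only with a tick. We do not know whether the exponent $2/3$ in Theorem 5 is optimal. By Theorem 4, the welfare bound cannot be improved below order $\delta\log(1/\delta)$. Finally, we treat one item per round and memoryless removal. Ban also discusses multiple winners and more general forms of uncertainty, which our results do not cover.

## References

- A. Ban (2025). Unending sequential auctions. arXiv:2510.08742.
- O. Boxma, M. Mandjes and J. Reed (2016). On a class of reflected AR(1) processes. *Journal of Applied Probability* 53, 818–832.
- Y.-K. Che and A. B. Choi (2025). Optimal auction design for dynamic stochastic environments: Myerson meets Naor. arXiv:2505.22862.
- I. L. Glicksberg (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS* 3.
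- G. Huberman, J. Leshno and C. Moallemi (2021). Monopoly without a monopolist: An economic analysis of the Bitcoin payment system. *Review of Economic Studies* 88.
- G. Last and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- S. Lauermann, W. Merzyn and G. Virág (2018). Learning and price discovery in a search market. *Review of Economic Studies* 85.
- P. Milgrom and R. Weber (1985). Distributional strategies for games with incomplete information. *Mathematics of Operations Research* 10.
- P. Milgrom and R. Weber (2000). A theory of auctions and competitive bidding, II. In P. Klemperer (ed.), *The Economic Theory of Auctions*. Edward Elgar.
- R. Myerson (1981). Optimal auction design. *Mathematics of Operations Research* 6.
- R. Myerson (1998). Population uncertainty and Poisson games. *International Journal of Game Theory* 27.
- M. Said (2012). Auctions with dynamic populations: Efficiency and revenue maximization. *Journal of Economic Theory* 147.
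- M. Satterthwaite and A. Shneyerov (2008). Convergence to perfect competition of a dynamic matching and bargaining market with two-sided incomplete information and exogenous exit rate. *Games and Economic Behavior* 63, 435–467.
- D. Seo and K.-K. Kim (2026). Strategic users in a priority queue with bulk service on blockchains. arXiv:2606.01274.
- V. Syrgkanis and É. Tardos (2013). Composable and efficient mechanisms. *STOC 2013*.
- A. Ward and P. W. Glynn (2003). A diffusion approximation for a Markovian queue with reneging. *Queueing Systems* 43, 103–128.

# Appendix

## A Proof of Lemma 1

We use three standard facts about a Poisson process on $I$ with finite atomless intensity $m$ (Last and Penrose 2017).

- Given that its largest point is $y$, the other points are Poisson with intensity $m|_{[\underline x,y)}$.
- Retaining each point independently with probability $q$ multiplies the intensity by $q$.
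- Adding an independent Poisson process adds the intensities.

Since the price reveals exactly $y_t$, the first claim follows by induction on $t$.

An entrant is an addition to this process, so the second claim holds in her first round. Suppose it holds in round $t$ and she loses. The winner is then her highest rival, and the price reveals his value $y_t$. Whether she loses is determined by $y_t$ and by her own value and bid, so the loss carries no further information. The same three facts, applied to her rivals, give the claim in round $t+1$. ∎

## B Proof of Theorem 1

Fix a state $m$. Let $Y$ be the highest rival value, with $Y=\underline x$ if there is no rival. For $z\in I$ we have $\Pr(Y\le z)=e^{-M(z)}$. On the event $Y>z$, the variable $M(Y)$ has density $e^{-s}$ on $[0,M(z)]$.

Put $R(u,m)=\rho(u)-\delta M(u)$. This lies in $[0,q\rho(u)]$, so $0<h\le1$ and $0\le V(x,m)\le x$. From the definition of $m^y$,
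$$R(u,m^y)=\begin{cases}q\,[R(u,m)+\delta M(y)]&y\ge u,\\ q\rho(u)&y\le u.\end{cases} \tag{6}$$

Let $g$ and $k$ be smooth functions satisfying $g(r)-\delta g'(r)=k(qr)$. Let $x\in I$ and $0\le u\le x$. Integrate the derivative of $s\mapsto e^{-s}g(R(u,m)+\delta s)$ over $[0,M(x)]$ and use (6). This gives
$$g(R(u,m))=e^{-M(x)}g\big(\rho(u)-\delta m((u,x])\big)+\mathbb E\big[k(R(u,m^Y));\,Y>x\big]. \tag{7}$$

By (2) we may take $g=S$ and $k=qS$. Divide (7) by $S(\rho(u))$. Setting $u=x$ gives the first identity below, and integrating over $u\in[0,x]$ gives the second:
$$h(x,m)=e^{-M(x)}+q\,\mathbb E[h(x,m^Y);\,Y>x], \tag{8}$$
$$V(x,m)=e^{-M(x)}[x-b(x,m)]+q\,\mathbb E[V(x,m^Y);\,Y>x]. \tag{9}$$

**Step 1: the profile is monotone.** Write
$$b(x,m)=\int_0^x\left[1-\frac{S(\rho(u)-\delta m((u,x]))}{S(\rho(u))}\right]du.$$
The integrand is nonnegative and nondecreasing in $x$. It is positive when $\underline x\le u<x$. Hence $b(\cdot,m)$ is strictly increasing on $I$. It is continuous, and $b(\underline x,m)=0$.

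Every price is therefore either the bid of exactly one value, or above all prescribed bids. After a price of the second kind, Bayes' rule does not apply. We then set $y_t=\bar x$ and let each bidder believe that her rivals in the next round are Poisson with intensity $m_t^{\bar x}$. Later beliefs are updated as in Lemma 1. At every information set, a bidder thus believes that her rivals are Poisson with the current state as intensity.

**Step 2: payoffs from conforming.** The success probability and expected utility of a conforming bidder are bounded functions of $m$ satisfying the recursions (8) and (9). Since $q<1$, each recursion has only one bounded solution. These functions are therefore $h$ and $V$.

**Step 3: no deviation is profitable.** For $x,z\in I$, let
$$\Pi(x,z)=e^{-M(z)}[x-b(z,m)]+q\,\mathbb E[V(x,m^Y);\,Y>z].$$
This is the utility of a bidder with value $x$ who bids $b(z,m)$ now and conforms afterwards. Define
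$$\Psi(u,z)=\Pr(Y\le z)+q\,\mathbb E[h(u,m^Y);\,Y>z].$$
Since $qh\le1$, $\Psi$ is nondecreasing in $z$. By (8), $\Psi(u,u)=h(u,m)$. By (9) and (4),
$$\Pi(x,z)=V(z,m)+\int_z^x\Psi(u,z)\,du.$$
Therefore, whether $z$ is below or above $x$,
$$V(x,m)-\Pi(x,z)=\int_z^x[\Psi(u,u)-\Psi(u,z)]\,du\ge0.$$

A bid $\beta$ above all prescribed bids wins at once and yields $x-\beta$. For every $z$ we have $V(x,m)\ge\Pi(x,z)\ge e^{-M(z)}(x-\beta)$. Letting $z\to\bar x$ gives $V(x,m)\ge x-\beta$.

So no bid, followed by the continuation value $V$, yields more than $V(x,m)$. Iterate this inequality and use $V\ge0$. Under any strategy, the expected utility collected in the next $n$ rounds is then at most $V(x,m)$. Let $n\to\infty$, applying monotone convergence separately to the value received and the payment. This proves optimality at every information set.

**Step 4: uniqueness.** Take any monotone equilibrium and a history that it can generate. Let $m$ be the state, $\tilde b$ the current bidding function and $\tilde V$ the equilibrium utility. The highest value always wins, so value $z$ succeeds with probability $h(z,m)$, as in Step 2.

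Value $x$ can imitate value $z$ forever. Hence
$$\tilde V(x)\ge\tilde V(z)+(x-z)h(z,m)\qquad(x,z\in I). \tag{10}$$
It follows that $h(\cdot,m)$ is nondecreasing on $I$, and that
$$\tilde V(x)=\tilde V(\underline x)+\int_{\underline x}^xh(u,m)\,du.$$

Almost surely, value $\underline x$ wins only in a round with no rivals. She can win that round by always bidding $0$. Thus $\tilde V(\underline x)=\underline x\,h(\underline x,m)$. This equals $V(\underline x,m)$, because $h(\cdot,m)$ is constant on $[0,\underline x]$.

So $\tilde V=V$ at every history that the equilibrium can generate. Consequently (9) also holds with $\tilde b(x)$ in place of $b(x,m)$, and the two bids are equal. ∎

## C Proof of Theorem 2

In every state, the pool is empty with probability at least $e^{-\lambda/\delta}$, and the next state is then $\lambda F$. This is Doeblin's condition. It gives a unique stationary distribution and geometric convergence in total variation.

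Let $m$ be stationary. Fix $x\in I$ and write $r=\rho(x)$, $R=R(x,m)$ and $p=\mathbb E\,e^{-M(x)}$. Then $p$ is the probability that no value exceeds $x$.

Take expectations in (7) with $u=x$. The variable $R(x,m^Y)$ has the law of $R$, and by (6) it equals $qr$ on the event $Y\le x$. Hence
$$\mathbb E\,g(R)=p\,g(r)+\mathbb E\,k(R)-p\,k(qr),$$
that is,
$$\mathbb E[g(R)-k(R)]=p\,\delta g'(r). \tag{11}$$

Let $A(s)=\int_0^sS$. Integrating (2) gives $A(s)-\delta A'(s)=A(qs)-\delta$. With $g=A$ and $k=A-\delta$, identity (11) reads $\delta=p\,\delta S(r)$. So $p=W(r)$.

With $g=S$ and $k=qS$, it reads $\mathbb E\,S(R)=p\,S'(r)$. So
$$\mathbb E\,h(x,m)=\frac{S'(r)}{S(r)^2}=H(r).$$
This also holds for $x<\underline x$, where both sides are constant. Averaging (4) gives $Z$. The expected payment is $xH(\rho(x))-Z(x)$, which gives $b^*$.

By (10), $h(\cdot,m)$ is nondecreasing, so $H$ is nonincreasing on $[0,\lambda]$. Since $H$ does not depend on $\lambda$, it is nonincreasing on $[0,\infty)$. It is positive and analytic there, with $H(0)=1$ and $H'(0)=-\delta$. It is therefore strictly decreasing. ∎

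## D Proof of Proposition 1

Suppose the rivals use a strictly increasing function, and an entrant submits the bid of value $z$. She wins in the first round with no rival above $z$, if she survives until then. By Theorem 2, this has probability $H(\rho(z))$.

The function
$$b^*(x)=\int_0^x\left[1-\frac{H(\rho(u))}{H(\rho(x))}\right]du$$
is continuous and strictly increasing on $I$, and $b^*(\underline x)=0$. Bidding $b^*(z)$ gives value $x$ the utility $Z(z)+(x-z)H(\rho(z))$. This is at most $Z(x)$, because $Z$ is convex with derivative $H\circ\rho$. Bids above the range of $b^*$ are excluded by letting $z\to\bar x$, as in Step 3 of Appendix B.

Conversely, in any strictly increasing equilibrium, utilities satisfy (10) with $H(\rho(z))$ in place of $h(z,m)$. The lowest value obtains $\underline xH(\lambda)$. As in Step 4, utilities equal $Z$, and so bids equal $b^*$. ∎

## E Proof of Proposition 2

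Deviations to other constant bids are available, so by Proposition 1 the only candidate is $b^*$.

For $r\in(0,\lambda)$, let $v(r)$ be the value with $\rho(v(r))=r$, and let $B(r)=b^*(v(r))$. We have $HB=vH-Z(v)$ and $dZ(v)=H\,dv$, so $d(HB)=v\,dH$. Since $v$ is continuous, $B$ is continuously differentiable, with
$$B'=(v-B)\,H'/H.$$

Let an entrant with value $x=v(r)$ bid $B(s)$ in her first round, where $s>r$, and $B(r)$ afterwards. Her outcome changes in two cases.

- With probability $W(s)$, no rival exceeds $v(s)$. She still wins, and saves $B(r)-B(s)$.
- With probability $W(r)-W(s)$, the highest rival lies between $v(s)$ and $x$. She loses a round that she would have won.

In the second case, her only rivals above $x$ in the next round are new arrivals, so $M(x)=r$. By (4) and (2), her probability of surviving and later winning is
$$\frac{qS(qr)}{S(r)}=1-\delta\frac{S'(r)}{S(r)}.$$
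Her gain from the deviation is therefore
$$W(s)[B(r)-B(s)]-[W(r)-W(s)]\,[x-B(r)]\,\delta\frac{S'(r)}{S(r)}.$$
Its right derivative at $s=r$ is
$$[x-B(r)]\,W(r)\left[\frac{2S'(r)}{S(r)}-\frac{S''(r)}{S'(r)}-\delta\left(\frac{S'(r)}{S(r)}\right)^2\right].$$

From (1), as $r\to0$,
$$\frac{S'}{S}=1+qr+O(r^2),\qquad\frac{S''}{S'}=(1+q)(1+q^2r)+O(r^2).$$
The last bracket is thus $\delta q^2r+O(r^2)$, which is positive for small $r>0$. Also $x-B(r)=Z(x)/H(r)>0$. The deviation is profitable for all small $r>0$ and $s$ slightly above $r$. ∎

## F Estimates for Small Uncertainty

Let $H_0(r)=\mathbf 1\{r<1\}$ and $D(r)=W(r)-(1-r)_+$. The function $D$ is continuous, and $H-H_0=-D'$ away from $r=1$. Since $c_n\le1$, we have $D\ge0$.

**Lemma 2.** *As $\delta\to0$:*

*(a) Uniformly for $\varepsilon=1-r\in[\sqrt\delta,1]$,*
$$D(r)=\frac{\delta r^2}{2\varepsilon}+O\!\left(\frac{\delta^2}{\varepsilon^3}\right),\qquad 1-H(r)=O\!\left(\frac{\delta}{\varepsilon^2}\right).$$

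*(b) $\int_{1-\sqrt\delta}^\infty D(r)\,dr=O(\delta)$. For fixed $\eta>0$, $D(r)+H(r)=O(\delta)$ uniformly in $r\ge1+\eta$.*

*(c) $S(1)\sim\sqrt{\pi/\delta}$ and $S'(1)\sim2/\delta$.*

*Proof.* Let $\theta_j=\frac1j\sum_{i=0}^{j-1}q^i$, so that $c_n=\theta_1\cdots\theta_n$. From $1-i\delta\le q^i\le1-i\delta+i^2\delta^2/2$ we get
$$\frac{(j-1)\delta}{2}-\frac{j^2\delta^2}{6}\le1-\theta_j\le\frac{(j-1)\delta}2. \tag{12}$$
With $\sigma=\sum_{j\le n}(1-\theta_j)$, we have $\sigma-\sigma^2/2\le1-c_n\le\sigma$. Hence, uniformly in $n$,
$$\frac{\delta n(n-1)}4-O(\delta^2n^4)\le1-c_n\le\frac{\delta n(n-1)}4. \tag{13}$$

(a) Write $\varepsilon S(r)=1-E$, where $E=\varepsilon\sum_n(1-c_n)r^n$. We use
$$\sum_n n(n-1)r^n=\frac{2r^2}{\varepsilon^3},\qquad\sum_n n^4r^n=O(\varepsilon^{-5}).$$
By (13), $0\le E\le\delta/(2\varepsilon^2)\le1/2$ and $E=\delta r^2/(2\varepsilon^2)+O(\delta^2/\varepsilon^4)$. The first claim follows from $D=\varepsilon E/(1-E)$.

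By (13) again, $S'(r)\ge\varepsilon^{-2}-O(\delta\varepsilon^{-4})$. The second claim follows from $1\ge H(r)\ge\varepsilon^2S'(r)$.

(b) On $[1-\sqrt\delta,1]$ we have $D\le W(1-\sqrt\delta)\le2\sqrt\delta$, so this interval contributes $O(\delta)$.

Let $N=\lfloor\delta^{-1/2}\rfloor$. By (13), $c_n\ge3/4$ for $n\le N$. Keeping only the terms of $S$ with $N/2\le n\le N$ gives
$$D(r)=W(r)\le\frac3N\,r^{-N/2}\qquad(r\ge1).$$
The integral of this bound is $O(N^{-2})=O(\delta)$. By (2), $\delta S'\le S$, so $H\le W/\delta$. For $r\ge1+\eta$, both $D$ and $H$ thus vanish faster than any power of $\delta$.

(c) If $n\sqrt\delta\to t$, then (12) gives $c_n\to e^{-t^2/4}$. The sequence $\theta_j$ is nonincreasing, and (12) gives $\theta_N\le1-\sqrt\delta/3$ for small $\delta$. So $c_n\le e^{(1-n\sqrt\delta)/3}$ for all $n$. By dominated convergence,
$$\sqrt\delta\,S(1)\to\int_0^\infty e^{-t^2/4}dt=\sqrt\pi,\qquad\delta S'(1)\to\int_0^\infty te^{-t^2/4}dt=2.\qquad∎$$

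**Lemma 3.** *Fix $\eta\in(0,1)$ and a twice continuously differentiable function $k$ on $[1-\eta,1+\eta]$. Uniformly for $\varepsilon\in[\sqrt\delta,\eta]$,*
$$\int_{1-\varepsilon}^{1+\eta}k\,(H-H_0)\,dr=k(1-\varepsilon)D(1-\varepsilon)+\frac{k'(1)}2\,\delta\log\frac{\varepsilon}{\sqrt\delta}+O(\delta). \tag{14}$$
*In particular,*
$$\int_{1-\eta}^{1+\eta}k\,(H-H_0)\,dr=\frac{k'(1)}4\,\delta\log\frac1\delta+O(\delta). \tag{15}$$

*Proof.* By integration by parts, the left side of (14) equals
$$k(1-\varepsilon)D(1-\varepsilon)-k(1+\eta)D(1+\eta)+\int_{1-\varepsilon}^{1+\eta}k'D\,dr.$$
The middle term is $O(\delta)$. Parts (a) and (b) of Lemma 2 give
$$\int_{1-\varepsilon}^{1+\eta}D\,dr=\frac\delta2\log\frac\varepsilon{\sqrt\delta}+O(\delta),\qquad\int_{1-\eta}^{1+\eta}|r-1|\,D\,dr=O(\delta).$$
Since $k'(r)=k'(1)+O(|r-1|)$, (14) follows. For (15), take $\varepsilon=\eta$ and use $D(1-\eta)=O(\delta)$. ∎

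## G Proof of Theorem 3

We have
$$\Delta_\delta(x)=\int_0^x(H-H_0)(\rho(u))\,du. \tag{16}$$

**Part 1.** By Theorem 2, $0<H(r)<1$ for $r>0$. The integrand in (16) is thus positive for $u<X_\lambda$ and negative for $X_\lambda<u<\bar x$. This gives the claims about $\Delta_\delta$ and $x^*_\delta$. If $\Delta_\delta(x)>0$, then
$$b^*(x)\le x-Z(x)<x-(x-X_\lambda)_+=\min(x,X_\lambda).$$

**Part 2.** Let $v$ be the inverse of $\rho$, as in Appendix E. Choose $\eta$ so small that $v([1-\eta,1+\eta])$ lies in the neighborhood given by (A). Outside this set of values, the integrand in (16) is uniformly $O(\delta)$, by Lemma 2.

Inside it, substitute $r=\rho(u)$. The Jacobian is
$$k(r)=\frac1{\lambda f(v(r))},\qquad\text{with}\qquad k'(1)=\frac{f'(X_\lambda)}{\lambda^2f(X_\lambda)^3}.$$
Integration by parts and Lemma 2(b) give
$$\Delta_\delta(X_\lambda)=\int_1^{1+\eta}kH\,dr+O(\delta)=\frac{k(1)}{S(1)}+O(\delta).$$
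Lemma 2(c) now gives the first claim. For fixed $x>X_\lambda$, shrink $\eta$ so that $v(1-\eta)\le x$. Then (15) gives the second claim.

**Part 3.** If $f'(X_\lambda)>0$, then by Part 2 every fixed $x>X_\lambda$ in $I$ gains for small $\delta$. This includes $x=\bar x$ when $\bar x$ is finite. Part 1 completes this case.

Let $f'(X_\lambda)<0$ and write $\ell=\log(1/\delta)$. Fix $c>0$ and apply (14) with $\varepsilon=c/\ell$. Here $D(1-\varepsilon)\sim\delta\ell/(2c)$ and $\log(\varepsilon/\sqrt\delta)\sim\ell/2$. Therefore
$$\Delta_\delta\big(v(1-c/\ell)\big)=\delta\ell\left[\frac{k(1)}{2c}+\frac{k'(1)}4+o(1)\right].$$
The limit of the bracket is positive for $c<c^*$ and negative for $c>c^*$, where
$$c^*=\frac{2k(1)}{|k'(1)|}=\frac{2\lambda f(X_\lambda)^2}{|f'(X_\lambda)|}.$$
By Part 1, $1-\rho(x^*_\delta)\sim c^*/\ell$. Dividing by $\lambda f(X_\lambda)$ gives the result. ∎

## H Proof of Theorem 4

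Welfare is the expected value of the winner, counted as zero when there is no sale. By Theorem 2,
$$\mathrm{Wel}_\delta=\int_0^\infty[1-W(\rho(u))]\,du=\lambda\int xH(\rho(x))\,dF(x).$$
For $n\ge2$, the coefficient $c_n$ is strictly decreasing in $\delta$. So $W(r)$ is strictly increasing in $\delta$ for every $r>0$, and welfare is strictly decreasing.

In the steady state, revenue per round equals the expected total payment of one cohort, which is $\lambda\int[xH(\rho(x))-Z(x)]\,dF(x)$. Applying Fubini's theorem and subtracting the benchmark gives
$$\mathrm{Wel}_\delta-\mathrm{Wel}_0=\int(H-H_0)(\rho(u))\;\lambda u\,dF(u),$$
$$\mathrm{Rev}_\delta-X_\lambda=\int_0^\infty(H-H_0)(\rho(u))\,\big[\lambda u\,dF(u)-\rho(u)\,du\big].$$

Both integrating measures have finite total variation, because $F$ has finite mean. With $\eta$ as in Appendix G, the values with $|\rho(u)-1|>\eta$ therefore contribute $O(\delta)$.

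On the remaining values, the substitution $r=\rho(u)$ turns the two measures into $v(r)\,dr$ and $\psi(v(r))\,dr$. Apply (15) with $k=v$ and with $k=\psi\circ v$, using $v'(1)=-1/(\lambda f(X_\lambda))$. ∎

## I Proof of Theorem 5

Write $X=X_\lambda$ and $s=\delta^{2/3}$. Constants depend only on $F$ and $\lambda$. The notation $o(1)$ refers to $T\to\infty$ with $\delta$ fixed.

**Step 1: prices are bounded.** Suppose a cohort's strategy wins, with positive probability, at a bid above the bidder's value. Simulate that strategy, but submit $0$ in place of every bid above the value. Whenever the original bid loses, so does the new one, and the bidder's observations are unchanged. The modification thus replaces negative payoffs by nonnegative ones and changes no others. This contradicts equilibrium. Hence $P_t\in[0,\bar x]$ almost surely.

Let $P$ be the price in a round drawn uniformly from $1,\ldots,T$.

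**Step 2: a quadratic bound.** The function $p\mapsto p+\lambda\int(x-p)_+\,dF(x)$ equals $\mathrm{Wel}_0$ at $p=X$, and has derivative $1-\rho(p)$. Since $\rho$ is monotone and the density is positive near $X$, there is $c>0$ such that
$$p+\lambda\int(x-p)_+\,dF(x)\ge\mathrm{Wel}_0+c\,(p-X)^2\qquad(0\le p\le\bar x). \tag{17}$$

**Step 3: the ladder.** Put $\kappa=c/(2\lambda)$ and define
$$d_0=0,\qquad d_{i+1}=d_i+s+\kappa d_i^2.$$
After $\lceil s^{-1/2}\rceil$ steps, $d_i\ge\sqrt s$. While $0<d_i\le\bar x$,
$$\frac1{d_i}-\frac1{d_{i+1}}\ge\frac{\kappa}{1+\kappa\bar x}.$$
So $d_i$ exceeds $\bar x$ after $O(s^{-1/2})$ steps.

List the positive numbers of the form $X\pm d_i$ in increasing order, up to and including the first one above $\bar x$. Round each up to an admissible bid. This gives bids $\beta_0\le\cdots\le\beta_n$ with $n=O(s^{-1/2})$.

Let $J=\min\{j:\beta_j>P\}$. The price $P$ lies in an interval $[X+d_i,X+d_{i+1})$ or $[X-d_{i+1},X-d_i)$. This interval has length $s+\kappa d_i^2$, and $d_i\le|P-X|$. Rounding adds at most $s$. Hence
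$$0<\beta_J-P\le2s+\kappa(P-X)^2. \tag{18}$$

**Step 4: the deviation.** Let an entrant in round $t$ with value $x$ bid $\beta_j$ in round $t+j$, as long as $\beta_j\le x$, and bid $0$ afterwards. Until she wins, her presence changes no winner, price or announcement. So until then, the highest rival bid is the price in the equilibrium market without her.

Put $g_j=q^j(x-\beta_j)_+$. This sequence is nonincreasing, with $g_0\le\bar x$ and $g_n=0$. Her removal is independent of that market. Conditional on its prices, her expected utility is therefore nonnegative, and at least $g_j$ whenever $P_{t+j}<\beta_j$. Her expected utility is thus at least
$$\sum_{j=0}^{n-1}(g_j-g_{j+1})\Pr(P_{t+j}<\beta_j).$$

The average of $\Pr(P_{t+j}<\beta_j)$ over $t=1,\ldots,T$ is at least $\Pr(P<\beta_j)-n/T$. Also $\Pr(P<\beta_j)=\Pr(J\le j)$. The average utility of the deviation is therefore at least $\mathbb E\,g_J-\bar xn/T$. By (18) and $q^J\ge1-n\delta$,
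$$g_J\ge(x-P)_+-2s-\kappa(P-X)^2-n\delta\bar x. \tag{19}$$

**Step 5: accounting.** The expected sum of any payoff over a Poisson cohort is $\lambda$ times its expectation for an added entrant with value drawn from $F$. This is the Mecke formula (Last and Penrose 2017). So the average welfare of cohorts $1,\ldots,T$ is
$$\Omega_T=\lambda\int xH_T(x)\,dF(x).$$

Welfare is utility plus payments. These cohorts pay all the prices in rounds $1,\ldots,T$, so their average payment is at least $\mathbb E\,P$. In equilibrium, their utility is at least that of the deviation. Combining (19) and (17),
$$\Omega_T\ge\mathrm{Wel}_0+(c-\lambda\kappa)\,\mathbb E(P-X)^2-\lambda(2s+n\delta\bar x)-o(1).$$
Here $c-\lambda\kappa=c/2$, and $n\delta=O(\delta s^{-1/2})=O(\delta^{2/3})$. Thus, for a constant $C_1$,
$$(\mathrm{Wel}_0-\Omega_T)+\frac c2\,\mathbb E(P-X)^2\le C_1\delta^{2/3}+o(1). \tag{20}$$

Since $\rho(X)=1$, we also have the identity
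$$\mathrm{Wel}_0-\Omega_T=\lambda\int|x-X|\,\big|H_T(x)-\mathbf 1\{x>X\}\big|\,dF(x)+X\Big(1-\lambda\int H_T\,dF\Big). \tag{21}$$

These cohorts win at most $T$ items by round $T$, and in expectation at most $\lambda/\delta$ of their members remain afterwards. So $\lambda\int H_T\,dF\le1+\lambda/(\delta T)$, and the last term of (21) is at least $-o(1)$. In particular, $\mathrm{Wel}_0-\Omega_T\ge-o(1)$. All three bounds now follow from (20) and (21). ∎

## J Proof of Proposition 3

Let $\mathcal B$ be the finite set of admissible bids not exceeding $\bar x$. By the modification in Step 1 of Appendix I, higher bids never do better, so it suffices to find an equilibrium with bids in $\mathcal B$.

A bidder observes only her own losses. Her plan is therefore a sequence in $\mathcal B^{\mathbb N}$, indexed by her age. Following Milgrom and Weber (1985), represent a cohort's strategy as a probability measure on $I\times\mathcal B^{\mathbb N}$ with first marginal $F$. These measures form a convex, weakly compact set $\Sigma$. The set of profiles $\Sigma^{\mathbb N}$ is convex and compact in the product topology.

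The utility of an entrant in round $t$ is linear in her own strategy. We claim that it is jointly continuous in that strategy and the profile.

Ignore the rounds after $t+n$, and the event that more than $K$ bidders arrive by then. Taking $n$ and then $K$ large, this changes utility by an arbitrarily small amount, uniformly over strategies. What remains is a finite mixture, over arrival counts and removal patterns, of integrals against finite products of strategies. Each integrand is bounded, and is continuous except where two values coincide. That set is null under every profile, since $F$ is continuous. This proves the claim.

The best-response correspondence on $\Sigma^{\mathbb N}$ therefore has a closed graph and nonempty convex values. Such a correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point (Glicksberg 1952). This fixed point is a Nash equilibrium. ∎
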